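# Only the Fair Coin Gets a Free Lunch!

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster watches a binary sequence generated by an unknown probability measure, the source, and announces a probability for each next bit. Belot proved that the sources learned by any one forecaster form a meagre set in the weak topology, even when errors of density zero are forgiven. He asked whether this holds for other reasonable topologies. We show that the answer is governed by the fair coin. For every σ-ideal that satisfies the countable chain condition and is invariant under bit flips, no forecaster outperforms the constant forecast 1/2 on a non-negligible set of sources. A similar reduction holds, with no chain condition, for every topology between the weak and total variation topologies that is invariant under relabellings of the outcomes. It follows that Belot's theorem holds in every topology in that range that is invariant under homeomorphisms of Cantor space. The exception for the coin cannot be removed: in a suitable symmetric Polish topology, the coin learns the typical source in the strongest sense.

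**Keywords.** Induction, Forecasting, Merging of Opinions, Baire Category, No-Free-Lunch Theorems

## 1. Introduction

To say that success in learning is exceptional, one needs a standard of what is exceptional. Some no-free-lunch theorems take that standard from a probability distribution over the situations a learner might face. The results of Wolpert and Macready [15] are of this kind. So is the result of Miller and Sanchirico [11] that randomly drawn priors almost never merge.

Belot [1] uses topology instead. His principal result on forecasting says that, for any forecaster, the sources that it weakly next-chance learns form a meagre set in the weak topology. This extends a result of Noguchi [13] on strong learning. But a choice of topology can be contested just as a choice of measure can (see [3] for objections to a related argument). Belot ends by asking whether his conclusion survives a change of topology.

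Here we let the standard of smallness vary, asking mainly that it not care which outcome is called 0 and which is called 1. We obtain the following.

**(A)** Take any σ-ideal of sets of sources that satisfies the countable chain condition and is invariant under bit flips. For any forecaster, and all sources outside a set in the ideal, the forecaster's long-run mean squared error is almost surely at least that of the fair coin (Proposition 4.1). So the no-free-lunch theorem holds for all forecasters if and only if it holds for the coin.

**(B)** Take any topology between the weak and total variation topologies that is invariant under relabellings. Apart from a meagre set, each source learned by a given forecaster is learned by a mixture of the coin with finitely many point masses. Again the no-free-lunch theorem holds if and only if it holds for these trivial forecasters (Proposition 4.2).

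**(C)** The trivial forecasters typically fail if the standard is also invariant under certain simple recodings, or if it comes from a topology in which finitely supported sources are dense (Propositions 4.3 and 4.4). This yields Belot's theorem, and its analogues for the setwise, total variation and many other topologies.

**(D)** There is a relabelling-invariant Polish topology, between the weak and total variation topologies, in which the coin strongly learns the typical source (Proposition 4.5).

Section 2 collects preliminaries. In Section 3 we replace Belot's "evil twin" of a learner by an uncountable family of twins. That step adapts an idea of Darji and Keleti [4], who showed that for a compact set of reals of packing dimension less than one, some perfect set meets each of its translates in a finite set. Section 4 proves (A)–(D), gives examples showing that the hypotheses are needed, and treats two kinds of topology not covered by (A) and (B). Section 5 concludes.

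## 2. Preliminaries

### 2.1. Sequences, Sources & Symmetries

(i) $\mathcal B^*$ is the set of finite binary strings and $\mathcal C$ is Cantor space. For $\sigma\in\mathcal C$, we write $\sigma(t)$ for the $t$th bit and $\sigma[t]$ for the first $t$ bits. We put $s_t(\sigma)=2\sigma(t)-1$. The set of sequences extending the string $w$ is $B_w$, and $\oplus$ is bitwise addition modulo 2.

(ii) $\mathcal P$ is the set of *sources*, that is, Borel probability measures on $\mathcal C$. We write $\lambda(w)$ for $\lambda(B_w)$ and $\lambda(s\mid w)$ for the chance that bit $s$ follows $w$, taken to be $1/2$ if $\lambda(w)=0$. The *bias* of $\lambda$ at $w$ is
$$b_\lambda(w)=\lambda(1\mid w)-\lambda(0\mid w).$$
The fair coin measure is $\kappa$, so $b_\kappa=0$.

(iii) The *weak topology* on $\mathcal P$ is the coarsest that makes each map $\lambda\mapsto\lambda(w)$ continuous. Borel subsets of $\mathcal P$ are always those of this topology. The *total variation* distance is $\|\lambda-\nu\|=\sup_A|\lambda(A)-\nu(A)|$. We call a topology *intermediate* if it contains the weak topology and is contained in the total variation topology.

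(iv) A homeomorphism $h$ of $\mathcal C$ acts on $\mathcal P$ by $(h\lambda)(A)=\lambda(h^{-1}A)$. A topology or other family of sets is *invariant* under $h$ if $h$ carries it onto itself.

(v) Each $r:\mathcal B^*\to\{0,1\}$ determines a *relabelling* $h$ of sequences, and of strings, by
$$(h\sigma)(t+1)=\sigma(t+1)\oplus r(\sigma[t]).$$
The relabellings are the automorphisms of the binary tree. They satisfy
$$b_{h\lambda}(hw)=(-1)^{r(w)}b_\lambda(w),\qquad h\kappa=\kappa. \tag{1}$$
The *flips* are the relabellings $\sigma\mapsto\sigma\oplus g$ with $g\in\mathcal C$. We write $g\lambda$ for the flipped source.

We use the Hoeffding–Azuma inequality: a sum of $N$ martingale differences bounded in absolute value by 1 is at least $y>0$ with probability at most $e^{-y^2/2N}$. With the Borel–Cantelli Lemma it shows that, for every source $\lambda$ and every bounded $a:\mathcal B^*\to\mathbb R$,
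$$\frac1n\sum_{t<n}a(\sigma[t])\bigl(s_{t+1}(\sigma)-b_\lambda(\sigma[t])\bigr)\longrightarrow0\qquad\lambda\text{-almost surely.} \tag{2}$$

### 2.2. The Negligible & the Typical

A *σ-ideal* is a family of sets closed under subsets and countable unions. We call its members *negligible*. A σ-ideal on $\mathcal C$ or $\mathcal P$ is *ccc* if every family of pairwise disjoint non-negligible Borel sets is countable. The null sets of a Borel probability measure are an example. A topology is *ccc* if every family of pairwise disjoint non-empty open sets is countable. Every separable topology is ccc.

Let $\tau$ be a topology on $\mathcal P$ containing the weak topology. We need two classical facts [8, 8.22 and 8.29].

- For each Borel set $Z$ there is a $\tau$-open $U$ such that $U\triangle Z$ is $\tau$-meagre.
- (Banach Category Theorem.) If a set meets each member of a family of open sets in a meagre set, then it meets their union in a meagre set.

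The next two propositions are folklore.

**Proposition 2.1.** If $\tau$ contains the weak topology and is ccc, then the $\tau$-meagre sets form a ccc σ-ideal.

*Proof.* Let $N$ be the union of all meagre open sets. It is meagre, and so is its closure $\overline N$. Given disjoint non-meagre Borel sets $Z_i$, choose open $U_i$ with $U_i\triangle Z_i$ meagre. For $i\ne j$ the open set $U_i\cap U_j$ is meagre, so it lies in $N$. Hence the open sets $U_i\setminus\overline N$ are disjoint. They are non-empty, so there are only countably many. ∎

**Proposition 2.2.** Let $(A_x)_{x\in X}$ be an uncountable family of Borel sets, none of them negligible for a given ccc σ-ideal. Then some point lies in $A_x$ for infinitely many $x$.

*Proof.* Any family of Borel sets has a countable subfamily whose union contains each member up to a negligible set. Otherwise a recursion of length $\omega_1$ would produce uncountably many disjoint non-negligible Borel sets.

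Apply this repeatedly to obtain disjoint countable sets $X_1,X_2,\ldots\subseteq X$, where $X_j$ indexes such a subfamily of the family indexed by $X\setminus\bigcup_{i<j}X_i$. Take $x$ outside all the $X_j$. Each set $A_x\setminus\bigcup_{y\in X_j}A_y$ is negligible and $A_x$ is not. So some point belongs to $\bigcup_{y\in X_j}A_y$ for every $j$. ∎

## 3. Extrapolation

An *extrapolator* is a map $m:\mathcal B^*\to\{0,1\}$ that guesses the next bit. It is convenient to allow hedged guesses as well.

**Definition 3.1 (Edge).** The *edge* of $a:\mathcal B^*\to[-1,1]$ on $\sigma$ at time $n$ is
$$\gamma_n(a,\sigma)=\frac1n\sum_{t<n}a(\sigma[t])\,s_{t+1}(\sigma).$$

For $a=2m-1$, this is the proportion of correct guesses minus the proportion of incorrect ones. It depends only on $\sigma[n]$.

**Proposition 3.1 (Uncountably Many Twins).** For each $a:\mathcal B^*\to[-1,1]$ there is an uncountable $X\subseteq\mathcal C$ such that, for all distinct $g_1,\dots,g_k\in X$ and *every* $\sigma\in\mathcal C$,
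$$\limsup_{n\to\infty}\ \frac1k\sum_{i=1}^k\gamma_n(a,\sigma\oplus g_i)\le\frac2{\sqrt k}.$$

*Proof.* Let $R_k$ be the set of $(g_1,\dots,g_k)\in\mathcal C^k$ such that, for all large $n$ and all strings $v$ of length $n$,
$$n\sum_{i=1}^k\gamma_n(a,v\oplus g_i[n])<2n\sqrt k. \tag{3}$$
This set is Borel and symmetric under permutations of the coordinates.

Draw the $g_i$ independently from $\kappa$, and fix $v$. The left side of (3) is the sum of the $kn$ terms
$$a(v[t]\oplus g_i[t])\,s_{t+1}(v)\,(-1)^{g_i(t+1)}.$$
These are martingale differences bounded by 1 when the bits $g_i(t+1)$ are revealed in order. So (3) fails with probability at most $e^{-2n}$. There are $2^n$ strings $v$, and $\sum_n2^ne^{-2n}<\infty$. Hence $\kappa^k(R_k)=1$.

It remains to find an uncountable set all of whose tuples of distinct points lie in the sets $R_k$. This follows from a theorem of Mycielski [12], but here is a direct argument. Call a set $\{g_1,\dots,g_j\}$ of $j$ points *good* if, for every $k\geq\max(j,1)$, almost every extension of $(g_1,\dots,g_j)$ to a $k$-tuple lies in $R_k$. For $k=j$ this means that the tuple itself lies in $R_j$.

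The empty set is good. If $F$ is good then, by Fubini's Theorem, $F\cup\{g\}$ is good for almost every $g$. We can therefore choose distinct points $g_\alpha$, $\alpha<\omega_1$, keeping all finite subsets good, since each stage imposes only countably many conditions of measure one. Let $X$ be the set of these points. ∎

The following consequence is essentially a Cantor-space form of the theorem of Darji and Keleti [4]. We include it as a model for the argument about forecasters.

**Corollary 3.1.** For any extrapolator and any flip-invariant ccc σ-ideal on $\mathcal C$, the sequences on which the lower limiting frequency of correct guesses exceeds $1/2$ form a negligible set.

*Proof.* Put $a=2m-1$ and $A_\varepsilon=\{\sigma:\liminf_n\gamma_n(a,\sigma)\ge\varepsilon\}$ for $\varepsilon>0$. No point lies in more than $4/\varepsilon^2$ of the sets $A_\varepsilon\oplus g$, $g\in X$. By Proposition 2.2 one of these sets is negligible, and by invariance so is $A_\varepsilon$. Take the union over rational $\varepsilon$. ∎

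## 4. Forecasting

**Definition 4.1 (Forecasters).** A *forecaster* is a source $\mu$ with $\mu(w)>0$ for every $w$. Having seen $w$, it announces $\mu(1\mid w)$.

**Definition 4.2 (Three Criteria).** We follow the terminology of [1], where NC abbreviates "next chance"; the criteria come from [2, 7, 9]. The forecaster $\mu$

- *strongly NC-learns* $\lambda$ if $\|\mu(\cdot\mid\sigma[t])-\lambda(\cdot\mid\sigma[t])\|\to0$ for $\lambda$-almost every $\sigma$, where these are conditional measures on $\mathcal C$;
- *NC-learns* $\lambda$ if $\mu(1\mid\sigma[t])-\lambda(1\mid\sigma[t])\to0$ for $\lambda$-almost every $\sigma$;
- *weakly NC-learns* $\lambda$ if, for $\lambda$-almost every $\sigma$, the last convergence holds along a set of times of density one (which may depend on $\sigma$).

Each criterion implies the next. We write $L(\mu)$ for the set of sources that $\mu$ weakly NC-learns. We say that *failure is typical* for a σ-ideal, or for a topology, if $L(\mu)$ is negligible, or meagre, for every forecaster $\mu$. Belot's theorem says that failure is typical for the weak topology.

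**Definition 4.3 (Error).** Put
$$e_n(\mu,\lambda,\sigma)=\frac1n\sum_{t<n}\bigl(b_\mu(\sigma[t])-b_\lambda(\sigma[t])\bigr)^2,\qquad e=\limsup_{n\to\infty}e_n .$$

Thus $e_n$ is four times the mean squared error of the forecasts, and $e(\kappa,\lambda,\sigma)\le1$. A bounded sequence tends to zero along a set of density one if and only if its mean square tends to zero. So $\lambda\in L(\mu)$ if and only if $e(\mu,\lambda,\sigma)=0$ for $\lambda$-almost every $\sigma$.

By (1), $e(h\mu,h\lambda,h\sigma)=e(\mu,\lambda,\sigma)$ for each relabelling $h$. For Borel $E\subseteq\mathcal P\times\mathcal C$, the map $\lambda\mapsto\lambda\{\sigma:(\lambda,\sigma)\in E\}$ is Borel [8, 17.25]. In particular $L(\mu)$ is Borel.

### 4.1. Standards Satisfying the Chain Condition

**Proposition 4.1 (No One Beats the Coin).** Let $\mathcal I$ be a flip-invariant ccc σ-ideal on $\mathcal P$, and let $\mu$ be a forecaster. For all $\lambda$ outside a set in $\mathcal I$,
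$$e(\mu,\lambda,\sigma)\ \ge\ e(\kappa,\lambda,\sigma)\qquad\text{for $\lambda$-almost every }\sigma .$$

*Proof.* Fix rationals $0\le p<q$ and $\delta>0$. For a forecaster $\nu$ put
$$E(\nu,\lambda)=\{\sigma: e(\nu,\lambda,\sigma)\le p,\ e(\kappa,\lambda,\sigma)\ge q\},\qquad A(\nu)=\{\lambda:\lambda(E(\nu,\lambda))\ge\delta\}.$$
The sets $A(\nu)$ are Borel, and $gA(\mu)=A(g\mu)$ for each flip $g$. The exceptional set in the proposition is the union of the sets $A(\mu)$ over the countably many choices of $p,q,\delta$. So it suffices to show that $A(\mu)\in\mathcal I$.

Suppose not. Then no $A(g\mu)$ is in $\mathcal I$. Take $X$ from Proposition 3.1 with $a=b_\mu$. By Proposition 2.2 there are a source $\lambda$ and distinct $g_1,g_2,\ldots\in X$ such that $\lambda\in A(\mu_i)$ for all $i$, where $\mu_i=g_i\mu$.

By Fatou's Lemma, the set of $\sigma$ lying in infinitely many $E(\mu_i,\lambda)$ has $\lambda$-measure at least $\delta$. Choose such a $\sigma$ at which (2) holds with $a=b_{\mu_i}$ for every $i$. Passing to a subsequence, we may assume that $\sigma\in E(\mu_i,\lambda)$ for all $i$.

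For each $i$, by (2) and then (1),
$$
\begin{aligned}
e_n(\kappa,\lambda,\sigma)-e_n(\mu_i,\lambda,\sigma)
&=\frac1n\sum_{t<n}\Bigl(2\,b_{\mu_i}(\sigma[t])\,b_\lambda(\sigma[t])-b_{\mu_i}(\sigma[t])^2\Bigr)\\
&\le 2\gamma_n(b_{\mu_i},\sigma)+o(1)\\
&=2\gamma_n(b_\mu,\sigma\oplus g_i)+o(1).
\end{aligned}
$$
Average over $i\le k$ and take upper limits in $n$. Proposition 3.1 gives $q\le p+4/\sqrt k$, which is false for large $k$. ∎

**Corollary 4.1.** For such an $\mathcal I$, we have $L(\mu)\setminus L(\kappa)\in\mathcal I$ for every forecaster $\mu$. Hence failure is typical if and only if $L(\kappa)\in\mathcal I$. In particular, this holds for the meagre sets of any flip-invariant ccc topology containing the weak topology.

**Remark 4.1.** When $\mathcal I$ consists of the null sets of a flip-invariant prior, one could instead average over flips and use Fubini's Theorem. Proposition 4.1 assumes no Fubini property. In the topological case it assumes neither metrizability nor joint continuity of the action of the flips. Since $\mathcal I$ is a σ-ideal, one negligible set serves for all computable forecasters at once.

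### 4.2. Intermediate Topologies

The setwise and total variation topologies are not ccc, because the sets $\{\lambda:\lambda(\{x\})>1/2\}$, $x\in\mathcal C$, are open and disjoint. For such topologies we argue differently. The argument applies to all three criteria.

Put
$$d_t(\mu,\lambda,\sigma)=\sum_{s=0,1}\Bigl(\sqrt{\mu(s\mid\sigma[t])}-\sqrt{\lambda(s\mid\sigma[t])}\Bigr)^2.$$
If $p$ and $q$ are the two chances of a 1, then $d_t$ is convex in $p$, and $(p-q)^2\le d_t\le2|p-q|$. The three criteria say, respectively, that $\lambda$-almost surely
$$\sum_td_t<\infty,\qquad d_t\to0,\qquad \frac1n\sum_{t<n}d_t\to0.$$
The last two equivalences follow from the inequalities. For the first, a forecaster $\mu$ strongly NC-learns $\lambda$ if and only if $\lambda\ll\mu$ [2, 9]. By the theorem of Kabanov, Liptser and Shiryaev, this holds if and only if $\sum_td_t<\infty$ $\lambda$-almost surely [14, Chapter VII, §6].

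Fix one criterion, and write $L^*(\mu)$ for the Borel set of sources that $\mu$ learns in that sense. Call a non-negative sequence *small* if it has the corresponding property above. Summable sequences are small, and so is any sequence eventually bounded by a sum of two small ones. By (1), $hL^*(\mu)=L^*(h\mu)$ for each relabelling $h$.

**Definition 4.4 (Trivial Forecasters).** For finite $F\subseteq\mathcal C$, let
$$\kappa_F=\frac{\kappa+\sum_{x\in F}\delta_x}{1+|F|}.$$

These forecasters learn very little:
$$\lambda\in L^*(\kappa_F)\iff\bigl(d_t(\kappa,\lambda,\sigma)\bigr)_t\text{ is small for $\lambda$-almost every }\sigma\notin F. \tag{4}$$
Indeed, along any $\sigma\notin F$ the forecasts of $\kappa_F$ are eventually $1/2$. Suppose instead that $x\in F$ is an atom of $\lambda$. Let $p_t$ and $q_t$ be the chances that $\kappa_F$ and $\lambda$ give to $x(t+1)$ after $x[t]$. Both $\prod p_t$ and $\prod q_t$ are positive, so $\sum_t|p_t-q_t|<\infty$. Hence $d_t(\kappa_F,\lambda,x)$ is summable.

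**Proposition 4.2 (Only Trivial Lunches Are Free).** Let $\tau$ be an intermediate topology invariant under relabellings. For each of the three criteria:

(a) for every forecaster $\mu$, the set $L^*(\mu)\setminus\bigcup_FL^*(\kappa_F)$ is $\tau$-meagre;

(b) $L^*(\mu)$ is $\tau$-meagre for every forecaster $\mu$ if and only if $L^*(\kappa_F)$ is $\tau$-meagre for every finite $F$.

*Proof.* Choose an open $U$ with $U\triangle L^*(\mu)$ meagre. We claim that each $\lambda_0\in U$ has an open neighbourhood $U_0$ such that $U_0\setminus L^*(\kappa_F)$ is meagre for some finite $F$.

Given the claim, the Banach Category Theorem shows that $U\setminus\bigcup_FL^*(\kappa_F)$ is meagre, which proves (a). If every $L^*(\kappa_F)$ is meagre, then every $U_0$ is meagre, and so is $U$. This proves the non-trivial direction of (b).

To prove the claim, take $\varepsilon>0$ such that $U$ contains the total variation ball of radius $\varepsilon$ about $\lambda_0$. Each $x\in\mathcal C$ has an initial segment $w$ with $\lambda_0(B_w\setminus\{x\})<\varepsilon$. By compactness, finitely many such sets $B_{w_1},\dots,B_{w_k}$ cover $\mathcal C$. Let $x_1,\dots,x_k$ be the corresponding points, and put $F=\{x_1,\dots,x_k\}$.

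For each $j$ we build a relabelling $h_j$ that turns $\mu$ into a local evil twin. Let $S_j$ be the set of strings that extend $w_j$ and are not initial segments of $x_j$. Put $r(v)=0$ for $v\notin S_j$. For $v\in S_j$, define $r(v)$ by recursion on length:
$$r(v)=1\iff b_\mu(v)\,b_\mu(h_jv)>0.$$
This makes sense because $h_jv$ depends only on the values of $r$ at proper initial segments of $v$.

The set $S_j$ is closed under extension. So $h_j$ fixes each string outside $S_j$, and therefore permutes $S_j$. By (1),
$$b_{h_j\mu}(u)\,b_\mu(u)\le0\qquad\text{for all }u\in S_j. \tag{5}$$
Moreover $h_j$ fixes every sequence outside $B_{w_j}\setminus\{x_j\}$. Hence $\|h_j^{-1}\lambda_0-\lambda_0\|<\varepsilon$, and so $\lambda_0\in h_jU$.

Put $U_0=U\cap\bigcap_jh_jU$, an open neighbourhood of $\lambda_0$. Each $h_j$ acts as a homeomorphism of $(\mathcal P,\tau)$. So all $\lambda\in U_0$ outside a meagre set belong to
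$$L^*(\mu)\cap\bigcap_jL^*(h_j\mu).$$

Take such a $\lambda$, and let $\sigma\notin F$. For some $j$ we have $\sigma[t]\in S_j$ for all large $t$. At those times, (5) says that $1/2$ lies between the forecasts of $\mu$ and $h_j\mu$. By convexity,
$$d_t(\kappa,\lambda,\sigma)\le d_t(\mu,\lambda,\sigma)+d_t(h_j\mu,\lambda,\sigma).$$
Both sequences on the right are small $\lambda$-almost surely. By (4), $\lambda\in L^*(\kappa_F)$. ∎

### 4.3. When the Coin Fails

We now give two conditions under which the trivial forecasters typically fail, so that all forecasters do.

**Proposition 4.3.** Let $\tau$ contain the weak topology, and suppose that the finitely supported sources are $\tau$-dense.

(a) If $\tau$ is ccc and flip-invariant, then for each forecaster $\mu$ and all $\lambda$ outside a $\tau$-meagre set, $e(\mu,\lambda,\sigma)\ge1$ for $\lambda$-almost every $\sigma$.

(b) If $\tau$ is intermediate and invariant under relabellings, then failure is typical.

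*Proof.* Let
$$\Phi_n(\lambda)=\int e_n(\kappa,\lambda,\sigma)\,d\lambda(\sigma)=\frac1n\sum_{|w|<n}\lambda(w)\,b_\lambda(w)^2 .$$
Each summand is weakly continuous in $\lambda$. (At points where $\lambda(w)=0$, use the fact that it is bounded by $\lambda(w)$.) If $\lambda$ is finitely supported then $\Phi_n(\lambda)\to1$. Thus
$$D=\bigcap_{j\ge1}\ \bigcup_{n\ge j}\{\lambda:\Phi_n(\lambda)>1-1/j\}$$
is a countable intersection of dense open sets in $\tau$. For $\lambda\in D$, Fatou's Lemma and the bound $e_n(\kappa,\lambda,\sigma)\le1$ give $e(\kappa,\lambda,\sigma)=1$ almost surely. Part (a) now follows from Propositions 2.1 and 4.1.

For (b), note that (4) gives $L(\kappa_F)\cap D\subseteq\{\lambda:\lambda(F)=1\}$. The latter set is weakly closed and has empty interior in total variation, so it is $\tau$-nowhere dense. Apply Proposition 4.2(b). ∎

**Example 4.1.** The weak topology satisfies the hypotheses of both parts, so Belot's theorem is a special case.

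More generally, let $\mathcal G$ be any family of bounded Borel functions that contains the indicators of the $B_w$ and is closed under composition with relabellings. Give $\mathcal P$ the coarsest topology making $\lambda\mapsto\int f\,d\lambda$ continuous for each $f\in\mathcal G$. This topology is intermediate and invariant under relabellings.

The finitely supported sources are dense in it. Given finitely many test functions, partition $\mathcal C$ into finitely many Borel sets on which they are nearly constant, and move the mass of each set to one of its points. So failure is typical in every such topology, including the setwise topology.

The second condition is invariance under a recoding that upsets fairness. Every sequence can be parsed uniquely into the words $0$, $10$ and $11$. Let $\psi$ interchange the words $0$ and $11$ throughout the parse. This is a homeomorphism of $\mathcal C$ and is its own inverse. Let $\psi_w$ be the homeomorphism that sends $w\sigma$ to $w\,\psi(\sigma)$ and is the identity outside $B_w$.

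**Proposition 4.4.** Failure is typical for:

(a) every ccc σ-ideal invariant under the flips and $\psi$;

(b) every intermediate topology invariant under the relabellings and the maps $\psi_w$.

*Proof.* We first show the following, for any source $\lambda$ and string $w$.

(†) For $\lambda$-almost every $\sigma\in B_w$ with $e(\kappa,\lambda,\sigma)=0$, the limiting frequency of 1's is $1/2$ in $\sigma$ and $5/7$ in $\psi_w\sigma$.

Let $N_0,N_{10},N_{11}$ count the complete words parsed after $w$ up to time $n$. Apply (2) twice: once with $a$ the indicator that a new word is about to begin, and once with $a$ the indicator that the initial 1 of a word has just been read. Since $\sum_{t<n}|b_\lambda(\sigma[t])|=o(n)$, we get
$$N_{10}+N_{11}-N_0=o(n),\qquad N_{11}-N_{10}=o(n).$$
Also $n=N_0+2N_{10}+2N_{11}+O(1)$. So $(N_0,N_{10},N_{11})/n\to(1/3,1/6,1/6)$, and the frequency of 1's in $\sigma$ is $1/2$. The recoded words have total length $2N_0+2N_{10}+N_{11}\sim7n/6$ and contain $2N_0+N_{10}\sim5n/6$ ones. This proves (†).

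(a) Let $\nu$ be the Bernoulli measure with parameter $5/7$, so that $b_\nu=3/7$. If $\lambda\in\psi L(\kappa)$, then by (†) the frequency of 1's is $\lambda$-almost surely $5/7$. By (2), the averages of $b_\lambda(\sigma[t])$ tend to $3/7$. Hence, almost surely,
$$e_n(\kappa,\lambda,\sigma)-e_n(\nu,\lambda,\sigma)\to2(3/7)^2-(3/7)^2>0.$$
By Proposition 4.1, $\psi L(\kappa)$ is negligible. So $L(\kappa)$ is negligible, and Corollary 4.1 applies.

(b) Fix a finite $F$ and an open $U$ with $U\triangle L(\kappa_F)$ meagre. Let $\lambda_0\in U$, and let $U$ contain the total variation ball of radius $\varepsilon$ about $\lambda_0$. Choose $w$ with $B_w\cap F=\varnothing$ and $\lambda_0(w)<\varepsilon$. Then $U_0=U\cap\psi_wU$ is an open neighbourhood of $\lambda_0$.

For all $\lambda\in U_0$ outside a meagre set, both $\lambda$ and $\psi_w\lambda$ lie in $L(\kappa_F)$. Apply (4) and (†) to each of them. We find that for $\lambda$-almost every $\sigma\in B_w$, the frequency of 1's in $\psi_w\sigma$ is both $5/7$ and $1/2$. So $\lambda(w)=0$.

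The set $\{\lambda:\lambda(w)=0\}$ is weakly closed with empty interior in total variation, so it is nowhere dense. Thus $U_0$ is meagre. By the Banach Category Theorem, $U$ is meagre, and hence so is $L(\kappa_F)$. Apply Proposition 4.2(b). ∎

**Corollary 4.2.** Let $\tau$ contain the weak topology and be invariant under all homeomorphisms of $\mathcal C$. If $\tau$ is ccc, or is contained in the total variation topology, then failure is typical.

This covers the weak, setwise and total variation (equivalently, Hellinger) topologies, as well as the weak atomic topology of Ethier and Kurtz [6].

### 4.4. When the Coin Succeeds

Let $\mu$ be a forecaster. Let $L^0(\mu)$ be the Polish space of measurable real functions, modulo $\mu$-null sets, under convergence in $\mu$-measure. For a source $\lambda$, let $f_\lambda\in L^0(\mu)$ be the density of the part of $\lambda$ that is absolutely continuous with respect to $\mu$.

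**Definition 4.5 (Likelihood-Ratio Topology).** $\tau_\mu$ is the coarsest topology that contains the weak topology and makes $\lambda\mapsto f_\lambda$ continuous.

**Proposition 4.5 (A Free Lunch).** For every forecaster $\mu$:

(a) $\tau_\mu$ is Polish and intermediate, and the mixing map $(t,\lambda,\nu)\mapsto t\lambda+(1-t)\nu$ is continuous;

(b) the sources that $\mu$ strongly NC-learns form a dense $G_\delta$ set in $\tau_\mu$;

(c) $\tau_\mu$ is invariant under each homeomorphism $h$ for which $h\mu$ and $\mu$ have the same null sets.

*Proof.* Put $f^n_\lambda(\sigma)=\lambda(\sigma[n])/\mu(\sigma[n])$. The map $\lambda\mapsto f_\lambda^n$ is continuous from the weak topology to $L^0(\mu)$. By the martingale form of the Lebesgue decomposition, $f^n_\lambda\to f_\lambda$ $\mu$-almost surely [14, Chapter VII, §6].

(a) Let $\rho$ be a compatible metric on $L^0(\mu)$. The graph of $\lambda\mapsto f_\lambda$ is
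$$\bigcap_{j\geq1}\ \bigcup_{n\ge j}\{(\lambda,f):\rho(f^n_\lambda,f)<1/j\}.$$
This is a $G_\delta$ subset of the Polish space $\mathcal P\times L^0(\mu)$, so it is Polish. It is homeomorphic to $(\mathcal P,\tau_\mu)$. The topology is intermediate because $\int|f_\lambda-f_\nu|\,d\mu\le2\|\lambda-\nu\|$. Mixing is continuous because $\lambda\mapsto f_\lambda$ is affine.

(b) The set in question is
$$\{\lambda:\lambda\ll\mu\}=\Bigl\{\lambda:\int f_\lambda\,d\mu=1\Bigr\}.$$
The integral is at most 1. It is lower semicontinuous, being the supremum over $j$ of the continuous functions $\int\min(f_\lambda,j)\,d\mu$. So the set is $G_\delta$.

Given any $\lambda$, the source $\lambda^n$ with density $f^n_\lambda$ agrees with $\lambda$ on strings of length at most $n$, and $f_{\lambda^n}=f^n_\lambda\to f_\lambda$. So $\lambda^n\to\lambda$ in $\tau_\mu$, and the set is dense.

(c) We have $f_{h\lambda}=(f_\lambda\circ h^{-1})\cdot d(h\mu)/d\mu$. Convergence in measure depends only on the null sets, and is preserved under multiplication by a fixed function. So $h$ acts continuously. The same argument applies to $h^{-1}$. ∎

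**Corollary 4.3.** The Polish topology $\tau_\kappa$ is intermediate and invariant under all relabellings. In it, the fair coin strongly NC-learns a co-meagre set of sources.

So the exceptions in Corollary 4.1 and Proposition 4.2 really occur. The next two examples show that the hypotheses of those results cannot simply be dropped.

**Example 4.2 (Countably Many Symmetries Never Suffice).** Let $\Gamma=\{h_1,h_2,\ldots\}$ be any countable group of homeomorphisms, for instance the computable ones. Fix $x\in\mathcal C$ and put $\mu=\sum_j2^{-j}h_j\kappa_{\{x\}}$. By Proposition 4.5, $\tau_\mu$ is a $\Gamma$-invariant Polish topology in which $L(\mu)$ is co-meagre.

On the other hand, $\lambda(\{x\})=f_\lambda(x)\mu(\{x\})$ is continuous in $\lambda$, so the sources with an atom at $x$ form a dense open set. None of them is in $L(\kappa)$, since $|b_\lambda(x[t])|\to1$ at an atom. Thus the conclusion of Corollary 4.1 fails for $\tau_\mu$.

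**Example 4.3.** Fix a forecaster $\nu$. For $x\in\mathcal C$ let $x\nu$ be its flip by $x$, and put
$$\nu_x=\tfrac12(x\nu+\delta_x),\qquad G_x=\{\lambda:\lambda(\{x\})>1/2\}.$$
The sets $G_x$ are disjoint, and $G_x$ is $\tau_{\nu_x}$-open. Let $\tau$ be generated by the weakly open sets and the $\tau_{\nu_x}$-open subsets of the various $G_x$. Then $\tau$ is intermediate and flip-invariant, and it agrees with $\tau_{\nu_x}$ on $G_x$. So $\{\lambda\in G_x:\lambda\ll\nu_x,\ \lambda\ne\delta_x\}$ is not $\tau$-meagre.

(i) Let $\nu$ be Bernoulli with parameter $2/3$, and let $x=000\ldots$. Each $\lambda$ in the set just described is strongly NC-learned by $\nu_x$. It has no atom other than $x$, and $e(\kappa,\lambda,\sigma)=1/9$ for almost every $\sigma\neq x$. So it lies in no $L(\kappa_F)$. Hence the chain condition cannot be omitted from Corollary 4.1, and flips cannot replace relabellings in Proposition 4.2(a).

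(ii) Let $\nu=\kappa$. Then $\tau$ is invariant under relabellings and $L(\kappa_{\{x\}})$ is not meagre. But $L(\kappa)$ lies in the weakly open set of sources all of whose atoms have mass below $1/2$. There $\tau$ is the weak topology, so $L(\kappa)$ is meagre. Hence the point masses cannot be omitted from Proposition 4.2.

### 4.5. Two Further Cases

Two natural kinds of topology fall outside Propositions 4.1 and 4.2: those finer than total variation, and an Ornstein-type topology that does not contain the weak topology. In both cases the learnable sources are nowhere dense.

The first case is easy. The argument confines all learnable sources to one set of data streams, as in the work on testing forecasters in [5, 10].

**Proposition 4.6.** Suppose that $\tau$ contains the total variation topology, and that $(1-t)\lambda+t\nu\to\lambda$ in $\tau$ as $t\downarrow0$, for all $\lambda$ and $\nu$. Then each $L(\mu)$ is $\tau$-nowhere dense.

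*Proof.* Put $a(w)=1$ if $b_\mu(w)\le0$, and $a(w)=-1$ otherwise. Let $W$ be the set of $\sigma$ for which the averages of $a(\sigma[t])\bigl(s_{t+1}(\sigma)-b_\mu(\sigma[t])\bigr)$ tend to zero. By (2), $L(\mu)$ is contained in the closed set $\{\lambda:\lambda(W)=1\}$.

The sequence $x$ defined by $s_{t+1}(x)=a(x[t])$ is not in $W$, since each term is at least 1. Mixing with $\delta_x$ shows that the closed set has empty interior. ∎

For the second case, let $\Delta(\sigma,\sigma')$ be the upper density of the set of places at which $\sigma$ and $\sigma'$ differ. Let $\bar d(\lambda,\nu)$ be the infimum of the expectation of $\Delta$ over all couplings of $\lambda$ and $\nu$. This is a pseudometric on $\mathcal P$.

**Proposition 4.7.** Each $L(\mu)$ is nowhere dense for $\bar d$.

*Proof.* Fix a source $\lambda$ and an integer $q\ge1$. Choose $0<\eta<1/(8q)$ so small that, for every $n$, at most $e^{n/(16q)}$ strings of length $n$ have at most $2\eta n$ ones. Call such strings *sparse*.

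For $g,\sigma\in\mathcal C$, let $\sigma^g$ agree with $g$ at multiples of $q$ and with $\sigma$ elsewhere. For a string $v$ of length $n$, put
$$Y(g,v)=\frac1n\sum_{\substack{t<n\\ q\,\mid\, t+1}}b_\mu(v[t])\,s_{t+1}(g).$$

Fix $\sigma$ and a sparse $u$ of length $n$, and draw $g$ from $\kappa$. Then $nY(g,\sigma^g[n]\oplus u)$ is a sum of at most $n/q$ martingale differences bounded by 1. So $Y\ge1/(2q)$ with probability at most $e^{-n/(8q)}$.

Sum over $u$, and apply the Borel–Cantelli Lemma and Fubini's Theorem. We obtain a $g$ such that, for $\lambda$-almost every $\sigma$, every $\sigma'$ with $\Delta(\sigma^g,\sigma')<2\eta$ satisfies
$$\limsup_nY(g,\sigma'[n])\le1/(2q). \tag{6}$$
Let $\lambda^g$ be the law of $\sigma^g$ when $\sigma$ has law $\lambda$. Then $\bar d(\lambda,\lambda^g)\le1/q$.

Suppose that $\nu\in L(\mu)$ and $\bar d(\lambda^g,\nu)<\eta$. Under a suitable coupling of $\sigma^g$ with $\sigma'\sim\nu$, we have $\Delta(\sigma^g,\sigma')<2\eta$ with positive probability.

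Almost surely, replacing $b_\mu(\sigma'[t])$ by $b_\nu(\sigma'[t])$ changes $Y(g,\sigma'[n])$ by $o(1)$, because $\nu\in L(\mu)$. By (2), so does replacing $b_\nu(\sigma'[t])$ by $s_{t+1}(\sigma')$. So on the event of positive probability,
$$\liminf_nY(g,\sigma'[n])\ge1/q-4\eta>1/(2q),$$
contrary to (6). Thus the ball of radius $\eta$ about $\lambda^g$ misses $L(\mu)$. Since $\lambda$ and $q$ were arbitrary, $L(\mu)$ is nowhere dense. ∎

## 5. Discussion

Belot's question has a positive answer for the familiar topologies, and for every topology of the kinds considered in Corollary 4.2. If one asks only for symmetry between the two outcomes, the answer can be negative, even for a Polish topology in which mixing is continuous.

But the successes that symmetry permits are of a very limited kind. Under the chain condition, a forecaster learns, up to a negligible set, only sources whose chances tend to $1/2$ in density. In an intermediate topology invariant under relabellings, the only addition is finitely many point masses. So anyone who hopes to make the learning of real patterns typical by changing the topology must give up symmetry, or else give up both the chain condition and the comparison with total variation. Proposition 4.5 shows that once symmetry is given up, any forecaster at all can be made to succeed typically.

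Two questions remain. First, Corollary 4.1 gives an exact criterion only for weak NC-learning. We do not know whether, for a ccc σ-ideal invariant under relabellings, the sources NC-learned by a forecaster are, up to a negligible set, NC-learned by the coin. Second, we have not treated Belot's effective results, in which the sources themselves are computable. The computable sources form a countable set, so an analogue there would need an effective substitute for the uncountable family of Proposition 3.1.
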